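\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gloc}{\mathcal{G}_{\mathrm{loc}}}
\newcommand{\GMP}{\mathcal{G}_{\mathrm{MP}}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\haj}{\mathrm{Haj}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sumi}{\sum_{i=1}^n}

\begin{document}

\title{\bf Two rounds of neighbor averaging suffice for regression adjustment in network experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
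\maketitle

\begin{abstract}
Regression adjustment in network experiments can use auxiliary variables that depend on the treatments and on the network. In practice these are built by averaging over neighbors. Averaging is a form of message passing, which is known to miss features as simple as triangles. We ask how much precision this costs. For broad classes of bounded-degree networks, the asymptotic cost is zero. Functions of network averages of functions of network averages come arbitrarily close to the variance attained by any local auxiliary mapping, because the single random bit that the experiment gives each unit reveals the local network. The result covers every network of subexponential growth in which no eigenvalue has multiplicity of order $n$, and networks of any growth with a delocalized spectrum. A regression on one fixed dictionary attains the benchmark. The number of rounds is optimal: one round can give no gain where two rounds remove all of the variance. Without a condition on the network, every number of rounds can fail. All results are design-based and use no outcome model.
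\end{abstract}

\section{Introduction}\label{sec:intro}

In a randomized experiment on a network, the outcome of a unit may respond to the treatments of others. Exposure mappings define causal effects in this setting \citep{aronow}, and approximate neighborhood interference (ANI) permits inference on them without a structural model \citep{leung}. As in classical experiments \citep{lin}, regression adjustment can improve precision, although the standard regressions lose their guarantees \citep{gao}.

\citet{lu} restore the guarantee for general \emph{auxiliary variables}, which may depend on the covariates, the network and the whole treatment vector. For a given list of such variables, their normalization and network-dependent regression attain the smallest variance among linear adjustments. Related work treats low-order interference \citep{wangli}, cross-fitting \citep{yu} and long lists of auxiliary variables \citep{zhang}. These results take the list, or the class of predictors, as given.

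The list suggested in Example~2 of \citet{lu} consists of the averages $\bs O^k\bs D$ and $\bs O^k\bs X$, where $\bs O$ is the row-normalized adjacency matrix. Similar features are used by \citet{chin} and \citet{han}. They are natural under a linear-in-means model. Outcomes may, however, depend on how treated friends are linked to each other \citep{ugander}, and averages appear to discard this information. We therefore ask: \emph{can some local auxiliary variable give a smaller variance than everything that is built from network averages?}

We give three answers. First, the suggested list is not enough, even with arbitrary nonlinear transformations and interactions. On a simple network it gives no gain, while another local variable removes all of the variance.

Second, it is enough to apply the same construction twice, under a spectral condition on the network. The averages of the random treatment vector act as labels, from which a unit can work out who is linked to whom nearby. Accurate prediction at each unit would not by itself give this result, since small errors can add up to a first-order term in the variance. We control the sum of the errors, and obtain one estimator that is asymptotically as precise as the adjustment for any local auxiliary mapping.

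Finally, we give finite-population bounds that need no spectral condition, and show that a third round handles networks with households or other twins. We also show that some condition on the network is necessary, and that the exponential rate in our bounds cannot be improved in general.

Section~\ref{sec:framework} sets up the problem and reviews earlier work. Section~\ref{sec:two} treats one and two rounds. Section~\ref{sec:general} gives the finite-population bounds and their limits, and Section~\ref{sec:conclusion} concludes. Proofs are in the Supplementary Material.

\section{Framework, notations and literature review}\label{sec:framework}

\subsection{Framework}

We consider a sequence of undirected networks without self-links, on $n$ units, with adjacency matrices $\bs A$. Let $\delta_i$ be the degree of unit $i$, $O_{ij}=A_{ij}/\delta_i$, $\ell(i,j)$ the path distance and $\N(i,s)=\{j:\ell(i,j)\le s\}$. Put $v(s)=\sup_n\max_i|\N(i,s)|$, so that $v(s+s')\le v(s)v(s')$. We write $\bs e_i$ for the $i$th coordinate vector.

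The network, the covariates $\bs X_i$ and the potential outcomes $Y_i(\bs d)$, $\bs d\in\{0,1\}^n$, are fixed. The treatments $D_i$ are independent Bernoulli$(p)$ variables with fixed $p\in(0,1)$, and $Y_i=Y_i(\bs D)$. Let
\[
Z_i=(D_i-p)/\sqrt{p(1-p)},\qquad q=\max(p,1-p).
\]
For an exposure mapping $T_i$ and two of its values $t,t'$, let $\pi_i(t)=\prob(T_i=t)$ and
\[
w_i=\frac{\bs 1(T_i=t)}{\pi_i(t)}-\frac{\bs 1(T_i=t')}{\pi_i(t')},\qquad \tau=\frac1n\sumi\E(w_iY_i).
\]

\begin{assumption}[Exposure mapping]\label{a:exposure}
For a fixed $K$, $T_i$ depends on $\bs D$ only through $\bs D_{\N(i,K)}$. The probabilities $\pi_i(t)$ and $\pi_i(t')$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Bounded degrees and covariates]\label{a:degree}
For a fixed $\Delta$, $1\le\delta_i\le\Delta$ for all $i$. The covariates, if any, lie in a fixed compact cube.
\end{assumption}

For a scalar auxiliary variable $G_i$, the normalization of \citet{lu} is
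\[
\phi_0(G_i)=G_i-\gamma_iw_i,\qquad \gamma_i=\E(w_iG_i)/\E w_i^2 .
\]
Their estimators apply the Horvitz--Thompson or Hajek weights to $Y_i-\phi_0(G_i)$. The asymptotic variances are $\sigma_\star^2(G)=\Var\{n^{-1/2}\sum_iV_{\star,i}(G)\}$, $\star\in\{\HT,\haj\}$, where
\[
V_{\HT,i}(G)=w_i\{Y_i-\phi_0(G_i)\},\qquad
V_{\haj,i}(G)=w_i\{Y_i-\phi_0(G_i)-\mu_G(T_i)\},
\]
and $\mu_G(t)=n^{-1}\sum_i\E\{Y_i-\phi_0(G_i)\mid T_i=t\}$. All classes below are linear spaces, so we absorb the regression coefficient into $G$.

\subsection{Local auxiliary variables and network averages}

Let $\bs U_i=(D_i,\bs X_i,\delta_i)$. The \emph{marked $r$-ball} of $i$ is the subnetwork induced on $\N(i,r)$, rooted at $i$, with each unit $j$ marked by $\bs U_j$.

\begin{definition}
An auxiliary mapping $G$ is \emph{local with radius $r$} if $G_i$ is a function of the marked $r$-ball of $i$ that is invariant under relabeling and continuous in the covariates. The function is the same for all $i$ and $n$. The class of all local mappings is $\Gloc$.
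\end{definition}

This class is our benchmark. It contains the number of treated triangles at a unit, the number of connected groups among its treated friends, and the conditional mean under any local outcome model with this invariance and continuity.

\begin{definition}
Let $\G_0$ consist of the continuous functions of $\bs U_i$. Let $\G_{l+1}$ consist of the mappings
\[
G_i=\psi\{\bs H_i,(\bs O\bs H)_i,\ldots,(\bs O^m\bs H)_i\},
\]
where $\bs H$ is a finite vector of members of $\G_l$, $\psi$ is continuous, and neither $\psi$ nor $m$ depends on $i$ or $n$. Members of $\G_l$ use $l$ \emph{rounds}. The \emph{depth} is the sum over rounds of the highest power of $\bs O$ used. We put $\GMP=\bigcup_l\G_l$.
\end{definition}

A mapping of depth $m$ is local with radius $m$, so $\G_1\subset\G_2\subset\cdots\subset\GMP\subset\Gloc$. The variables in Example~2 of \citet{lu} belong to $\G_1$. The class $\GMP$ contains the usual message-passing neural networks with sum or mean aggregation.

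\subsection{Earlier work on message passing}

Message passing distinguishes no more than color refinement does \citep{xu,morris}, and it cannot count triangles \citep{chen20}. The same limit enters the causal analysis of \citet{loupos}. The class $\G_1$ is essentially that of graph-augmented perceptrons, which \citet{chen21} show to be less expressive than deeper networks. None of this settles our question. The treatments are random, and the variance depends on $G$ only through a sum over units, so very different variables can yield the same estimator.

Message passing becomes universal when artificial random features are added to the units \citep{sato,abboud,puny}; see \citet{gonon} for approximation rates and \citet{nerem} for expressive power across graph sizes. The standard constructions use features that are continuous, or rich enough that nearby units rarely share a value. We add nothing to the experiment. Each unit has one random bit, and any two units share it with probability at least one half. To our knowledge, it has not been shown before that this suffices under a spectral condition, either for prediction or for the variance of a sum.

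Our proofs borrow several ideas. Recovering a graph from vectors $\bs A^k\bs d$ is the subject of the theory of walk matrices \citep{godsil,liu}. We use a local version together with the subspace bound of \citet{odlyzko}. Recovering links from inner products of random features follows \citet{puny}; see also \citet{kanatsoulis}. Obtaining these inner products by cross-correlating a noisy wave field is familiar in acoustics \citep{lobkis}. Lemmas~\ref{lem:algebra} and~\ref{lem:factor} adapt arguments of \citet{lovasz} and \citet{zaheer}.

\section{Regression adjustment with two rounds of averaging}\label{sec:two}

\subsection{One round is not enough}

\begin{example}\label{ex:prism}
Arrange $N\ge12$ triangles in a cycle. The units are $(h,c)$, with row $h\in\mathbb Z/N\mathbb Z$ and column $c\in\{1,2,3\}$. Each is linked to the rest of its row and to $(h\pm1,c)$. There are no covariates, $p=1/2$, and $T_i=D_i$ with $(t,t')=(1,0)$. For a unit $i$ in row $h$, let $Y_i=Z_i\Pi_h$, where
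\[
\Pi_h=\det\big(Z_{(h-a,c)}\big)_{a,c=1}^3\;\det\big(Z_{(h+a,c)}\big)_{a,c=1}^3 .
\]
\end{example}

\begin{proposition}\label{prop:one}
In Example~\ref{ex:prism}, $\sigma_\star^2(G)\ge\sigma_\star^2(0)=432$ for every $G\in\G_1$, whereas $\sigma_\star^2(G)=0$ for some $G\in\Gloc$.
\end{proposition}

The outcome is chosen to make the gap extreme. No power of $\bs O$ and no nonlinear transformation helps within one round.

\subsection{Two rounds are enough}

Let $P_k$ be the Chebyshev polynomial defined by $P_k(\cos x)=\cos kx$.

\begin{assumption}[Network]\label{a:network}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $s^{-1}\log v(s)\to0$ as $s\to\infty$, and the largest multiplicity of an eigenvalue of $\bs O$ is $o(n)$.
\item[(b)] $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{nm}\sum_{k=0}^m\sumi|P_k(\bs O)_{ii}|=0$.
\end{enumerate}
\end{assumption}

Condition (a) is meant for spatial networks. It holds in Example~\ref{ex:prism}, where two consecutive rows determine an eigenvector. For an irregular example, take a square array with all horizontal links, any subset of the vertical links and any subset of the northeast diagonals. The first column determines an eigenvector, so every multiplicity is at most $\sqrt n$.

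Condition (b) is a delocalization condition, and it allows exponential growth. The numbers $P_k(\bs O)_{ii}$ are Fourier coefficients of the spectral measure at $i$. By Wiener's lemma, (b) holds if the networks converge locally to an infinite network whose normalized adjacency operator has no square-summable eigenvector. Regular networks with few short cycles are an example.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:exposure}--\ref{a:network}, for every $G\in\Gloc$ and $\epsilon>0$ there is $\tilde G\in\G_2$ such that, for $\star\in\{\HT,\haj\}$,
\[
\limsup_{n\to\infty}\ \sup_{Y(\cdot)}\ |\sigma_\star(\tilde G)-\sigma_\star(G)|\le\epsilon ,
\]
where the supremum is over all potential outcomes. In particular, for every sequence of potential outcomes,
\[
\inf_{G\in\G_2}\limsup_{n\to\infty}\sigma_\star^2(G)=\inf_{G\in\Gloc}\limsup_{n\to\infty}\sigma_\star^2(G).
\]
\end{theorem}

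Together with Proposition~\ref{prop:one}, the theorem shows that two is the exact number of rounds needed under Assumption~\ref{a:network}. Further rounds and subgraph counts cannot lower the limiting variance.

The idea under (a) is short. The first round gives unit $x$ the label $\bs F_x=((\bs O^k\bs D)_x)_{k<m}$. One more power of $\bs O$ gives it the sum of its neighbors' labels. The second round shows unit $i$ all nearby labels and sums. If nearby labels satisfy no accidental linear relation, each sum can be decomposed in only one way, and this reveals the links. Under (b) we recover the links from correlations between labels instead.

\subsection{Network-dependent regression on a fixed dictionary}

Call a product of terms $(\bs O^k\bs H)_i$, $k\ge0$, a \emph{first-round monomial} if each $H_i$ is a monomial in $\bs U_i$. Call it a \emph{second-round monomial} if each $H_i$ is a first-round monomial. Fix an enumeration of the second-round monomials, and let $\bs G_i$ contain the first $Q$ of them. With $\bs C_i=w_i\phi_0(\bs G_i)$ and $B_{ij}=\bs 1\{\ell(i,j)<b\}$, define
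\begin{gather*}
\hat{\bs\Sigma}=\frac1n\sum_{i,j}B_{ij}\bs C_i\bs C_j^\top,\qquad
\hat{\bs L}=\frac1n\sum_{i,j}B_{ij}\bs C_iw_jY_j,\\
\hat{\bs\beta}=(\hat{\bs\Sigma}_++Q^{-1}\bs I)^{-1}\hat{\bs L},\qquad
\hat\tau=\frac1n\sumi(w_iY_i-\hat{\bs\beta}^\top\bs C_i).
\end{gather*}
The subscript $+$ sets negative eigenvalues to zero. This is an uncentered ridge version of the network-dependent regression of \citet{lu}.

\begin{assumption}[ANI]\label{a:ani}
The potential outcomes are uniformly bounded. There is a nonincreasing sequence $\theta_s$ with $\sum_sv(2s)\theta_s<\infty$ such that $\E|Y_i(\bs D)-Y_i(\bs D^{(i,s)})|\le\theta_s$, where $\bs D^{(i,s)}$ redraws the treatments outside $\N(i,s)$.
\end{assumption}

\begin{theorem}\label{thm:feasible}
Under Assumptions~\ref{a:exposure}--\ref{a:ani}, there are deterministic sequences $Q_n,b_n\to\infty$ such that
\[
\limsup_{n\to\infty}\big\{n\E(\hat\tau-\tau)^2-\sigma_\HT^2(G)\big\}\le0\qquad\text{for every }G\in\Gloc .
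\]
The sequences depend on the potential outcomes only through the bounds in Assumption~\ref{a:ani}.
\end{theorem}

Taking $G=0$ shows that $\hat\tau$ does no harm. More generally, $\hat\tau$ matches the best linear adjustment for every fixed list of local auxiliary variables whose optimal coefficients converge, although it is never given that list.

\section{Networks with repeated eigenvalues}\label{sec:general}

\subsection{Finite-population bounds}

For a vector $\bs a\ne\bs0$, let
\[
\kappa(\bs a)=\dim\operatorname{span}\{(\bs O^\top)^k\bs a:k\ge0\}.
\]
This is the number of distinct eigenvalues that $\bs a$ involves. Call two units \emph{twins} if they have the same neighbors apart from each other. For a given radius $r$, put
\begin{align*}
\kappa_i&=\min\{\kappa(\bs a):\bs a\ne\bs0\text{ is supported in }\N(i,r+1)\},\\
\kappa_i'&=\min\{\kappa(\bs e_x-\bs e_y):x\ne y\in\N(i,r+1)\text{ are not twins},\ \bs X_x=\bs X_y\},
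\end{align*}
with $\min\emptyset=\infty$. Clearly $\kappa_i'\ge\kappa_i$.

\begin{theorem}\label{thm:finite}
Suppose that Assumptions~\ref{a:exposure} and~\ref{a:degree} hold and $s^{-1}\log v(s)\to0$. Let $G$ be local with radius $r\ge2$. There is a constant $C$ such that the following hold for every $m\ge1$.
\begin{enumerate}
\item[(i)] Some $\tilde G\in\G_2$ of depth at most $m+r+1$ satisfies, for all $n$ and all potential outcomes,
\[
|\sigma_\star(\tilde G)-\sigma_\star(G)|^2\le\frac Cn\sumi q^{\min(\kappa_i,m)/2}.
\]
\item[(ii)] If the covariates take values in a fixed finite set, some $\tilde G\in\G_3$ of depth at most $m+r+1$ satisfies the same bound with $\kappa_i'$ in place of $\kappa_i$.
\end{enumerate}
\end{theorem}

Part (ii) can be checked from path distances. Suppose that $s=\ell(x,z)<\ell(y,z)$ for some unit $z$. The $z$th entry of $(\bs O^\top)^k(\bs e_x-\bs e_y)$ is then zero for $k<s$ and nonzero for $k=s$, so $\kappa(\bs e_x-\bs e_y)>s$. Hence, in the setting of (ii), three rounds suffice if almost every nearby pair of non-twins is told apart by its distances to some remote unit.

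For example, replace each site of a square grid by a household with between two and ten members. Link all members of the same or adjacent households. Differences within households are eigenvectors, so Assumption~\ref{a:network}(a) fails. Distances between households are those of the grid, so three rounds attain the benchmark.

\subsection{Limits of network averaging}

\begin{example}\label{ex:hub}
Arrange $N$ groups in a cycle. Each group has twelve rim units, forming two triangles and a hexagon, and a hub linked to all twelve. In network~I, consecutive groups are linked only at their hubs. In network~II, every unit is linked to its copy in each adjacent group. There are no covariates, and the design and estimand are those of Example~\ref{ex:prism}.

Let $J_h=1$ if the treated rim units of group $h$ are exactly the two triangles, $J_h=-1$ if they are exactly the hexagon, and $J_h=0$ otherwise. The hub $i$ of group $h$ has $Y_i=Z_iJ_h$. All other outcomes are zero.
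\end{example}

\begin{proposition}\label{prop:limits}
In both networks of Example~\ref{ex:hub}, with $N\ge4$, $\sigma_\star^2(0)=2^{-9}/13$ and some $G\in\Gloc$ has $\sigma_\star^2(G)=0$.
\begin{enumerate}
\item[(i)] In network~I, $\sigma_\star^2(G)\ge\sigma_\star^2(0)$ for every $G\in\GMP$.
\item[(ii)] In network~II, fix $m$ and let $N$ be sufficiently large. Every $G\in\GMP$ of depth at most $m$ has $\sigma_\star^2(G)\ge2^{-52m}\sigma_\star^2(0)$. Some $G\in\G_2$ of depth at most $m$ has $\sigma_\star^2(G)\le C2^{-m/2}$, with $C$ independent of $m$.
\end{enumerate}
\end{proposition}

Network~I is connected and has linear growth. Thus the multiplicity condition cannot be deleted from Assumption~\ref{a:network}(a), even if any number of rounds is allowed. In network~II, a depth of order $\log(1/\epsilon)$ is necessary and sufficient for an excess variance of $\epsilon$, and further rounds do not improve this order.

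\section{Conclusion}\label{sec:conclusion}

The treatment assignment does more than identify the causal effect. It also lets simple network averages recover the local structure of the network. Under Assumption~\ref{a:network}, applying the construction of \citet{lu} twice gives all of the precision that local auxiliary variables can offer, and applying it once may give none.

The results have limits. They concern the attainable variance, and the dictionaries in the proofs are large, so a well-chosen subgraph count may still help in a moderate sample. Assumption~\ref{a:network} is sufficient but not necessary. We have not proved Theorem~\ref{thm:main} for networks of exponential growth under the multiplicity condition alone. Nor do we cover sparse random geometric networks, which have unbounded degrees and many repeated small components.

\begin{thebibliography}{99}\small
\bibitem[Abboud et~al.(2021)]{abboud} Abboud, R., \.I.~\.I. Ceylan, M. Grohe, and T. Lukasiewicz (2021). The surprising power of graph neural networks with random node initialization. \emph{IJCAI}.
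\bibitem[Aronow and Samii(2017)]{aronow} Aronow, P.~M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.} 11, 1912--1947.
\bibitem[Chen et~al.(2021)]{chen21} Chen, L., Z. Chen, and J. Bruna (2021). On graph neural networks versus graph-augmented MLPs. \emph{ICLR}.
\bibitem[Chen et~al.(2020)]{chen20} Chen, Z., L. Chen, S. Villar, and J. Bruna (2020). Can graph neural networks count substructures? \emph{NeurIPS}.
\bibitem[Chin(2019)]{chin} Chin, A. (2019). Regression adjustments for estimating the global treatment effect in experiments with interference. \emph{J. Causal Inference} 7.
\bibitem[Gao and Ding(2023)]{gao} Gao, M. and P. Ding (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.
\bibitem[Godsil(2012)]{godsil} Godsil, C. (2012). Controllable subsets in graphs. \emph{Ann. Comb.} 16, 733--744.
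\bibitem[Gonon et~al.(2026)]{gonon} Gonon, L., T. Meyer-Brandis, and N. Weber (2026). Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
\bibitem[Han and Ugander(2023)]{han} Han, K. and J. Ugander (2023). Model-based regression adjustment with model-free covariates for network interference. \emph{J. Causal Inference} 11.
\bibitem[Kanatsoulis and Ribeiro(2024)]{kanatsoulis} Kanatsoulis, C.~I. and A. Ribeiro (2024). Graph neural networks are more powerful than we think. \emph{ICASSP}.
\bibitem[Leung(2022)]{leung} Leung, M.~P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.
\bibitem[Leung and Loupos(2022)]{loupos} Leung, M.~P. and P. Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.
\bibitem[Lin(2013)]{lin} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
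\bibitem[Liu and Siemons(2022)]{liu} Liu, F. and J. Siemons (2022). Unlocking the walk matrix of a graph. \emph{J. Algebraic Combin.} 55, 663--690.
\bibitem[Lobkis and Weaver(2001)]{lobkis} Lobkis, O.~I. and R.~L. Weaver (2001). On the emergence of the Green's function in the correlations of a diffuse field. \emph{J. Acoust. Soc. Am.} 110, 3011--3017.
\bibitem[Lov\'asz(1967)]{lovasz} Lov\'asz, L. (1967). Operations with structures. \emph{Acta Math. Acad. Sci. Hungar.} 18, 321--328.
\bibitem[Lu et~al.(2024)]{lu} Lu, X., Y. Wang, and Z. Zhang (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.
\bibitem[Morris et~al.(2019)]{morris} Morris, C., M. Ritzert, M. Fey, W.~L. Hamilton, J.~E. Lenssen, G. Rattan, and M. Grohe (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}.
\bibitem[Nerem et~al.(2026)]{nerem} Nerem, R.~R., M. Black, A. Vasileiou, C. Morris, and Y. Wang (2026). The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
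\bibitem[Odlyzko(1988)]{odlyzko} Odlyzko, A.~M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 124--133.
\bibitem[Puny et~al.(2020)]{puny} Puny, O., H. Ben-Hamu, and Y. Lipman (2020). Global attention improves graph networks generalization. arXiv:2006.07846.
\bibitem[Sato et~al.(2021)]{sato} Sato, R., M. Yamada, and H. Kashima (2021). Random features strengthen graph neural networks. \emph{SIAM International Conference on Data Mining}.
\bibitem[Ugander et~al.(2012)]{ugander} Ugander, J., L. Backstrom, C. Marlow, and J. Kleinberg (2012). Structural diversity in social contagion. \emph{PNAS} 109, 5962--5966.
\bibitem[Wang and Li(2025)]{wangli} Wang, X. and S. Li (2025). Covariate adjustment cannot hurt: treatment effect estimation under interference with low-order outcome interactions. arXiv:2509.03050.
\bibitem[Xu et~al.(2019)]{xu} Xu, K., W. Hu, J. Leskovec, and S. Jegelka (2019). How powerful are graph neural networks? \emph{ICLR}.
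\bibitem[Yu et~al.(2026)]{yu} Yu, H., A. Zhao, and H. Liu (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\bibitem[Zaheer et~al.(2017)]{zaheer} Zaheer, M., S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, and A. Smola (2017). Deep sets. \emph{NeurIPS}.
\bibitem[Zhang et~al.(2026)]{zhang} Zhang, H., Y. Wei, and H. Liu (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.
\end{thebibliography}

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\vspace{3mm}

\noindent Section~\ref{sec:A} reduces the problem to recovering links. Section~\ref{sec:B} proves Theorem~\ref{thm:finite}. Section~\ref{sec:C} proves Theorems~\ref{thm:main} and~\ref{thm:feasible}. Section~\ref{sec:D} proves Propositions~\ref{prop:one} and~\ref{prop:limits}. Constants $C$ may change from line to line, but never depend on $n$ or $m$.

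\section{Preliminary lemmas}\label{sec:A}

For functions $R_1,\ldots,R_n$ of $\bs D$, define the norm
\[
\|R\|_n^2=\Var\Big(n^{-1/2}\sumi w_iR_i\Big)+\frac1n\sumi\E R_i^2 .
\]

\begin{lemma}\label{lem:norm}
(i) If each $R_i$ depends only on $\bs D_{\N(i,s)}$, then $\|R\|_n^2\le Cv(2s)\,n^{-1}\sum_i\E R_i^2$.
(ii) For all potential outcomes, $|\sigma_\star(G)-\sigma_\star(G')|\le C\|G-G'\|_n$.
\end{lemma}

\begin{proof}
The weights are bounded, and $w_iR_i$ is independent of $w_jR_j$ if $\ell(i,j)>2s+2K$. Bounding every other covariance by the average of the two second moments gives (i).

For (ii), let $R=G-G'$. Then $V_{\star,i}(G')-V_{\star,i}(G)=w_iR_i-w_iR_i'$, where $R_i'=w_i\E(w_iR_i)/\E w_i^2$ for $\star=\HT$. For $\star=\haj$, $R_i'$ has the further term $(\mu_{G'}-\mu_G)(T_i)$ on the event $T_i\in\{t,t'\}$. In both cases $R_i'$ depends only on $\bs D_{\N(i,K)}$. By Cauchy--Schwarz and Assumption~\ref{a:exposure}, $\sum_i\E R_i'^2\le C\sum_i\E R_i^2$. Apply (i) to $R'$ and use the triangle inequality.
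\end{proof}

In particular, uniform approximation at a fixed radius implies approximation in $\|\cdot\|_n$, uniformly in $n$.

Fix $r$ and let $\bs W=\{(\bs I+\bs O)/2\}^r$. Its rows sum to one, $W_{ix}>0$ exactly when $x\in\N(i,r)$, and row $i$ is determined by the marked $r$-ball of $i$. We encode equality and adjacency together by
\[
\Lambda_{xy}=A_{xy}+2\cdot\bs 1(x=y)\in\{0,1,2\}.
\]

\begin{lemma}\label{lem:algebra}
Every local mapping with radius $r$ is a uniform limit of mappings
\begin{equation}\label{eq:h}
h_i=\sum_{x_1,\ldots,x_\nu}\ \prod_{a=1}^\nu W_{ix_a}\ \Psi\big\{(\bs U_{x_a})_{a=0}^\nu,(\Lambda_{x_ax_b})_{a,b=0}^\nu\big\},\qquad x_0=i,
\end{equation}
with $\nu$ finite and $\Psi$ continuous.
\end{lemma}

\begin{proof}
The isomorphism classes of marked $r$-balls form a compact Hausdorff space, namely a finite union of cubes modulo finite groups. The mappings \eqref{eq:h} are continuous on it. They contain the constants and are closed under products. They are also closed under linear combinations, because unused indices sum to one. By the Stone--Weierstrass theorem, it remains to separate two non-isomorphic marked balls $B$ and $B'$.

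Suppose that $|B|\ge|B'|$, and list the units of $B$ as $y_0,\ldots,y_\nu$, starting at the root. Choose $\Psi\ge0$ positive at the marks and codes of this list, and zero at the finitely many other arguments that arise from $B'$. Then $h(B)>0$. If $h(B')>0$, there is an injective map from $B$ to $B'$ that preserves the root, marks, links and non-links. Since $|B|\ge|B'|$, it is an isomorphism, which is a contradiction.
\end{proof}

Let $\chi$ be a smooth function that equals one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. We extend $\Psi$ to real-valued codes by
\begin{equation}\label{eq:round}
\Psi(\bs u,\bs\lambda)=\sum_{\bs\lambda'}\Psi(\bs u,\bs\lambda')\prod_{a,b}\chi(\lambda_{ab}-\lambda'_{ab}),
\end{equation}
where $\bs\lambda'$ ranges over the arrays with entries in $\{0,1,2\}$.

\begin{lemma}\label{lem:factor}
Let $\bs H$ be a vector of members of $\G_1$ that includes $\bs U$ and has depth $m$. Let $\hat\Lambda^i_{xy}$ be a fixed continuous function of $\bs H_x$, $\bs H_y$ and $((\bs O^k\bs H)_i)_{k\le r+1}$. Define $\hat h_i$ by \eqref{eq:h} with $\hat\Lambda^i$ in place of $\Lambda$. Then $\hat h$ is a uniform limit of members of $\G_2$ of depth at most $m+r+1$.
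\end{lemma}

\begin{proof}
The factor $\Psi$ is now a continuous function of $\bs H_{x_1},\ldots,\bs H_{x_\nu}$ and $((\bs O^k\bs H)_i)_{k\le r+1}$. These lie in a fixed compact set, on which we approximate it uniformly by polynomials. For each monomial the sum over $x_1,\ldots,x_\nu$ factorizes. The factors are a monomial in $((\bs O^k\bs H)_i)_{k\le r+1}$ and terms $\sum_xW_{ix}g(\bs H_x)$ with $g$ a monomial. Since $g(\bs H)\in\G_1$ and $\bs W$ is a polynomial of degree $r$ in $\bs O$, the result lies in $\G_2$ and has the stated depth.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:B}

Let $\bs F_x=((\bs O^k\bs D)_x)_{k=0}^{m-1}$. By Assumption~\ref{a:degree}, it takes values in a finite set that depends only on $m$ and $\Delta$. Every function on a finite set has a continuous extension, and we use this without further comment. For $\bs a\ne\bs0$, let $I_{\bs a}$ be the indicator of the relation $\sum_xa_x\bs F_x=\bs0$.

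\begin{lemma}\label{lem:relations}
Suppose that $s^{-1}\log v(s)\to0$. For each $i$, let $\mathcal A_i$ be a set of at most $C$ nonzero vectors supported in $\N(i,r+1)$, each with $\kappa(\bs a)\ge k_i$. Suppose that $|R_i|\le C$, that $R_i$ is determined by $\bs D_{\N(i,r+1)}$ and $(I_{\bs a})_{\bs a\in\mathcal A_i}$, and that $R_i=0$ when all these indicators vanish. Then
\[
\|R\|_n^2\le\frac Cn\sumi q^{\min(k_i,m)/2}.
\]
\end{lemma}

\begin{proof}
Put $s(\bs a)=\min\{\kappa(\bs a),m\}$. Among the vectors $(\bs O^\top)^k\bs a$, $k<m$, the first $s(\bs a)$ form a basis of the span. We have $I_{\bs a}=1$ exactly when $\bs D$ is orthogonal to them. Hence $I_{\bs a}$ depends only on $\bs D_{\N(i,r+s(\bs a))}$. In reduced echelon form, these equations determine $s(\bs a)$ coordinates of $\bs D$ from the others. By independence,
\[
\prob(I_{\bs a}=1)\le q^{s(\bs a)} .
\]

Write $R_i=\Phi_i\{\bs D_{\N(i,r+1)},(I_{\bs a})\}$, with $\Phi_i=0$ at arguments that cannot occur. Obtain $R_i^{(s)}$ by replacing $I_{\bs a}$ with zero whenever $s(\bs a)>s$. Then $R^{(0)}=0$ and $R^{(m)}=R$. The increment $R_i^{(s)}-R_i^{(s-1)}$ is bounded and depends only on $\bs D_{\N(i,r+s)}$. It vanishes unless $I_{\bs a}=1$ for some $\bs a\in\mathcal A_i$ with $s(\bs a)=s$. Its second moment is therefore at most
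\[
Cq^s\,\bs 1\{\min(k_i,m)\le s\}\le Cq^{s/2}q^{\min(k_i,m)/2}.
\]
Lemma~\ref{lem:norm}(i) and the triangle inequality give
\[
\|R\|_n\le C\sum_{s\ge1}\{v(2s)q^{s/2}\}^{1/2}\Big\{\frac1n\sumi q^{\min(k_i,m)/2}\Big\}^{1/2}.
\]
The series converges by the growth condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
By Lemma~\ref{lem:algebra}, choose $h$ of the form \eqref{eq:h} with $\sup|h-G|\le q^{m/4}$. Define
\[
\bs F_x^+=\delta_x\big((\bs O^{k+1}\bs D)_x\big)_{k=0}^{m-1}=\sum_yA_{xy}\bs F_y .
\]
Let $\bs H_x$ consist of $\bs U_x$, $\bs F_x$, $\bs F_x^+$ and the indicators of all possible values of $\bs F_x$. Its entries lie in $\G_1$ and have depth at most $m$. The averages $(\bs O^k\bs H)_i$, $k\le r+1$, determine the set $\mathcal F_i=\{\bs F_z:z\in\N(i,r+1)\}$, since a value lies in $\mathcal F_i$ exactly when one of the averages of its indicator is positive.

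For $x,y\in\N(i,r)$, set $\hat\Lambda^i_{xy}=2$ if $\bs F_x=\bs F_y$. Otherwise set $\hat\Lambda^i_{xy}=1$ if $\bs F_x^+-\bs F_y$ is a sum of $\delta_x-1$ elements of $\mathcal F_i$, with repetition allowed, and $\hat\Lambda^i_{xy}=0$ if not. This rule uses only quantities with finitely many values, so Lemma~\ref{lem:factor} applies to $\hat h$.

Let $\mathcal A_i$ consist of the nonzero integer vectors supported in $\N(i,r+1)$ with entries in $[-\Delta,\Delta]$. The rule tests only relations with coefficient vectors
\[
\bs e_x-\bs e_y\qquad\text{or}\qquad \bs A\bs e_x-\bs e_y-\bs e_{z_1}-\cdots-\bs e_{z_{\delta_x-1}},\quad z_l\in\N(i,r+1).
\]
Each of these is zero or lies in $\mathcal A_i$. Thus, on a given network, the indicators $I_{\bs a}$ determine $\hat\Lambda^i$. If they all vanish, a tested relation holds only when its coefficient vector is zero. The first vector is zero exactly when $x=y$. The second is zero for some choice of the $z_l$ exactly when $A_{xy}=1$. In this case $\hat\Lambda^i=\Lambda$ on $\N(i,r)$, and $\hat h_i=h_i$.

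Let $\bar h$ be $\hat h$ truncated at $\pm(\sup|G|+1)$. Lemma~\ref{lem:relations} applies to $R=\bar h-h$ with $k_i=\kappa_i$, and its constants do not depend on the choice of $h$. Truncation preserves $\G_2$ and the depth. By Lemmas~\ref{lem:factor} and~\ref{lem:norm}(i), some $\tilde G\in\G_2$ of depth at most $m+r+1$ has $\|\tilde G-\bar h\|_n\le q^{m/4}$ for all $n$. Also $\|h-G\|_n\le Cq^{m/4}$. Since $q^{m/2}\le q^{\min(\kappa_i,m)/2}$, Lemma~\ref{lem:norm}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
Call $(\bs U_x,\bs F_x)$ the \emph{name} of $x$. There are finitely many possible names, and the first round computes them. The \emph{record} of $x$ is its name together with the number of its neighbors that have each name. The second round computes it, by averaging indicators and multiplying by $\delta_x$. The third round gives $i$ its own record and the set of records in $\N(i,r)$. The total depth is at most $m+r$.

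Suppose that any two units in $\N(i,r+1)$ with the same name are twins. We claim that these data determine the marked $r$-ball. Each class of units with a common name is a clique or has no internal link. Two classes are completely linked or not linked at all. A class that meets $\N(i,r)$ lies inside it: its members are equidistant from $i$ unless it contains $i$, and in that case they are within distance two of $i$.

The records show the mark of each class and which classes are linked. They also give the class sizes. If a unit has $c\ge1$ neighbors with its own name, its class is a clique of size $c+1$. Otherwise the class has a neighbor in another class in $\N(i,r)$, whose record counts its members. This proves the claim.

Let $\tilde G_i$ be the value of $G$ on the ball constructed in this way, and zero if the construction is inconsistent or does not yield a marked $r$-ball. Then $\tilde G\in\G_3$. The construction uses the labels $\bs F_x$ only through the equalities between names. For twins $x,y$, the vector $\bs e_x-\bs e_y$ is an eigenvector of $\bs O^\top$, so $\bs F_x=\bs F_y$ exactly when $D_x=D_y$. Units with different covariates never share a name. Hence Lemma~\ref{lem:relations} applies to $R=\tilde G-G$, with $k_i=\kappa_i'$ and with $\mathcal A_i$ the set of vectors in the definition of $\kappa_i'$. Now use Lemma~\ref{lem:norm}(ii).
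\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:feasible}}\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{thm:main} under Assumption~\ref{a:network}(a)]
Let $G$ have radius $r\ge2$, and fix $m$. If $\kappa_i\le m$, some nonzero subspace invariant under $\bs O^\top$ is supported in $\N(i,r+m)$. Since $\bs O$ is similar to a symmetric matrix, this subspace contains an eigenvector. Its eigenvalue is an eigenvalue of the principal submatrix of $\bs O^\top$ on $\N(i,r+m)$. It therefore lies in a finite set $\mathcal E$ that depends only on $r$, $m$ and $\Delta$.

If $n'$ units have $\kappa_i\le m$, we can select $n'/v(2r+2m)$ or more of them whose $(r+m)$-neighborhoods are disjoint. Eigenvectors with disjoint supports are linearly independent. Some eigenvalue thus has multiplicity at least $n'/\{|\mathcal E|v(2r+2m)\}$, and so $n'=o(n)$. The bound in Theorem~\ref{thm:finite}(i) consequently tends to $Cq^{m/2}$ as $n\to\infty$. Take $m$ large.
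\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under Assumption~\ref{a:network}(b)]
By Lemmas~\ref{lem:norm} and~\ref{lem:algebra}, we may assume that $G=h$ has the form \eqref{eq:h}. Constants may depend on $h$.

\emph{Step 1: estimating the links.} Let $S_{xy}=A_{xy}/\sqrt{\delta_x\delta_y}$, $\bs P_k=P_k(\bs S)$ and $\bs\xi_k=\bs P_k\bs Z$. The symmetric matrix $\bs S$ is conjugate to $\bs O$ by the diagonal matrix with entries $\sqrt{\delta_i}$. Hence $\|\bs P_k\|\le1$ and $(\bs P_k)_{yy}=P_k(\bs O)_{yy}$. Moreover, $\bs\xi_k$ and $\bs S\bs\xi_k$ belong to $\G_1$, as they are built from averages of $Z_j/\sqrt{\delta_j}$. Define
\[
\hat\Lambda_{xy}=\frac2m\sum_{k=1}^m\big\{2\xi_{k,x}+\sqrt{\delta_x\delta_y}\,(\bs S\bs\xi_k)_x\big\}\,\xi_{k,y}.
\]
Lemma~\ref{lem:factor} applies to the resulting $\hat h$. Put
\[
\eta_y=\frac1m\sum_{k=0}^{4m}|(\bs P_k)_{yy}|\le5,\qquad \eta=\frac1n\sum_y\eta_y .
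\]
By assumption, $\lim_m\limsup_n\eta=0$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\|\hat h-h\|_n^2\le C\eta^{1/2}.
\end{equation}

Let $\alpha=(i,x,y)$ range over the triples with $x,y\in\N(i,r)$, and put $\bs a_\alpha=2\bs e_x+\sqrt{\delta_x\delta_y}\,\bs S\bs e_x$. This vector is bounded and supported in $\N(i,r+1)$, and $\bs a_\alpha^\top\bs e_y=\Lambda_{xy}$. The error in the code is
\[
\varepsilon_\alpha=\hat\Lambda_{xy}-\Lambda_{xy}=\bs Z^\top\bs M_\alpha\bs Z-\Lambda_{xy},\qquad
\bs M_\alpha=\frac1m\sum_{k=1}^m\bs P_k(\bs a_\alpha\bs e_y^\top+\bs e_y\bs a_\alpha^\top)\bs P_k .
\]
The identity $2\bs P_k\bs P_l=\bs P_{k+l}+\bs P_{|k-l|}$ gives $\E\varepsilon_\alpha=m^{-1}\sum_k\bs a_\alpha^\top\bs P_{2k}\bs e_y$, and also
\begin{align}
(\E\varepsilon_\alpha)^2&\le\frac C{m^2}\sum_{k,l}(\bs P_{2k}\bs P_{2l})_{yy}\le C\eta_y,\nonumber\\
\|\bs M_\alpha\|_{\mathrm F}^2&\le\frac4{m^2}\sum_{k,l}(\bs a_\alpha^\top\bs P_k\bs P_l\bs a_\alpha)(\bs P_k\bs P_l)_{yy}\le C\eta_y.\label{eq:frob}
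\end{align}
The $Z_j$ are independent, centered and bounded, so $\Var(\varepsilon_\alpha)\le C\|\bs M_\alpha\|_{\mathrm F}^2$.

Let $\bs\varepsilon_i$ collect the boundedly many errors with first index $i$, and let $\zeta_i=\bs 1(\|\bs\varepsilon_i\|_\infty>1/4)$. By Markov's inequality, $\sum_i\E\zeta_i\le Cn\eta$. By \eqref{eq:round}, $|\hat h_i-h_i|\le C\zeta_i$. This bounds the second term in $\|\hat h-h\|_n^2$ by $C\eta$.

\emph{Step 2: the variance of the sum.} Write $w_i(\hat h_i-h_i)=\Phi_i(\bs D,\bs\varepsilon_i)$. The function $\Phi_i$ uses its first argument only on $\N(i,r+K)$. By \eqref{eq:round}, it is bounded together with its first two derivatives in the second argument, and it vanishes together with its gradient when $\|\bs\varepsilon_i\|_\infty\le1/4$. Let $f=\sum_i\Phi_i(\bs D,\bs\varepsilon_i)$, and let $g_\alpha$ be the derivative of $\Phi_i$ in $\varepsilon_\alpha$ at $(\bs D,\bs\varepsilon_i)$. Then $|g_\alpha|\le C\zeta_i$.

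A superscript $j$ will mean that $D_j$ is redrawn. With the bounded variable $u_j=Z_j^j-Z_j$, we have
\[
\varepsilon_\alpha^j-\varepsilon_\alpha=2u_j(\bs M_\alpha\bs Z)_j+u_j^2(\bs M_\alpha)_{jj}.
\]
Taylor's theorem gives $f^j-f=E_{1j}+E_{2j}+E_{3j}$, where
\begin{gather*}
E_{1j}=\sum_i\{\Phi_i(\bs D^j,\bs\varepsilon_i^j)-\Phi_i(\bs D,\bs\varepsilon_i^j)\},\qquad
E_{2j}=\sum_\alpha g_\alpha(\varepsilon_\alpha^j-\varepsilon_\alpha),\\
|E_{3j}|\le C\sum_\alpha(\varepsilon_\alpha^j-\varepsilon_\alpha)^2 .
\end{gather*}
For the first term, $|E_{1j}|\le C\sum_{i\in\N(j,r+K)}\zeta_i^j$, so $\sum_j\E E_{1j}^2\le Cn\eta$.

For the second term, let $\bs\Gamma=\sum_\alpha g_\alpha(\bs a_\alpha\bs e_y^\top+\bs e_y\bs a_\alpha^\top)$ and $\bs M=\sum_\alpha g_\alpha\bs M_\alpha=m^{-1}\sum_k\bs P_k\bs\Gamma\bs P_k$. Convexity, the bound $\|\bs P_k\|\le1$ and the bounded overlap of the neighborhoods $\N(i,r+1)$ give
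\begin{align*}
\sum_jE_{2j}^2&\le C\big(\|\bs M\bs Z\|^2+\|\bs M\|_{\mathrm F}^2\big)
\le\frac Cm\sum_{k=1}^m\|\bs\Gamma\bs\xi_k\|^2+C\|\bs\Gamma\|_{\mathrm F}^2\\
&\le C\sum_i\zeta_i\Big(1+\frac1m\sum_{k=1}^m\sum_{z\in\N(i,r+1)}\xi_{k,z}^2\Big).
\end{align*}
For every fixed vector $\bs c$ we have $\E(\bs c^\top\bs Z)^4\le C\|\bs c\|^4$. In particular $\E\xi_{k,z}^4\le C$. By Cauchy--Schwarz, $\sum_j\E E_{2j}^2\le C\sum_i(\E\zeta_i)^{1/2}\le Cn\eta^{1/2}$.

For the third term, Minkowski's inequality and the same moment bound give $(\E E_{3j}^2)^{1/2}\le Cs_j$, where $s_j=\sum_\alpha\|\bs M_\alpha\bs e_j\|^2$. By \eqref{eq:frob}, $\sum_js_j\le Cn\eta$. In addition,
\[
s_j\le\frac Cm\sum_{k=1}^m\sum_\alpha\big\{(\bs a_\alpha^\top\bs P_k\bs e_j)^2+(\bs e_y^\top\bs P_k\bs e_j)^2\big\}\le\frac Cm\sum_{k=1}^m\|\bs P_k\bs e_j\|^2\le C .
\]
Thus $\sum_j\E E_{3j}^2\le Cn\eta$. The Efron--Stein inequality, $\Var f\le\frac12\sum_j\E(f^j-f)^2$, now gives \eqref{eq:goal}.
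\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
We begin with a standard covariance bound. Suppose that bounded arrays $f_i$ and $g_i$ are each within $C\theta_s$ in $L^1$ of bounded functions of $\bs D_{\N(i,s+\rho)}$, for all $s$ and some fixed $\rho$. Then $|\Cov(f_i,g_j)|\le C\theta_s$ whenever $\ell(i,j)>2(s+\rho)$. By Assumption~\ref{a:ani}, $\sum_j|\Cov(f_i,g_j)|$ is bounded. The part of this sum with $\ell(i,j)\ge b$ tends to zero as $b\to\infty$, uniformly in $i$ and $n$.

Fix $Q$. Let $\bs S_C=n^{-1/2}\sum_i\bs C_i$, $\bs\Sigma=\Var(\bs S_C)$ and $\bs L=\Cov(\bs S_C,n^{-1/2}\sum_iw_iY_i)$. The vector $\bs\beta_Q=(\bs\Sigma+Q^{-1}\bs I)^{-1}\bs L$ minimizes $\sigma_\HT^2(\bs\beta^\top\bs G)+\|\bs\beta\|^2/Q$. The $\bs C_i$ are bounded, have mean zero and have a fixed radius. Hence $\E\|\bs S_C\|^4$ is bounded, and $\E\hat{\bs\Sigma}=\bs\Sigma$ for all large $b$. By the covariance bound, $\E\hat{\bs L}-\bs L\to\bs0$ as $b\to\infty$, uniformly in $n$.

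For fixed $b$, the covariance bound also shows that the entries of $\hat{\bs\Sigma}$ and $\hat{\bs L}$ have variance $O(1/n)$. Moreover, $\hat{\bs\beta}$ is bounded. It follows that
\[
\lim_{b\to\infty}\limsup_{n\to\infty}\E\|\hat{\bs\beta}-\bs\beta_Q\|^4=0 .
\]
By Cauchy--Schwarz, we can choose $b(Q)\ge Q$ and a strictly increasing sequence $n(Q)$ such that $\E\{(\hat{\bs\beta}-\bs\beta_Q)^\top\bs S_C\}^2\le Q^{-2}$ when $b=b(Q)$ and $n\ge n(Q)$. These choices use the outcomes only through the bounds in Assumption~\ref{a:ani}. With $Q_n=\max\{Q:n(Q)\le n\}$ and $b_n=b(Q_n)$, we obtain
\[
\{n\E(\hat\tau-\tau)^2\}^{1/2}\le\min_{\bs\beta}\big\{\sigma_\HT^2(\bs\beta^\top\bs G)+\|\bs\beta\|^2/Q_n\big\}^{1/2}+1/Q_n .
\]
The covariance bound shows that $\sigma_\HT(G)$ is bounded for each local $G$. The claim thus holds for every finite linear combination of second-round monomials. Approximating the continuous function in each round by a polynomial shows that every member of $\G_2$ is a uniform limit of such combinations at a fixed depth. Lemma~\ref{lem:norm} extends the claim to $\G_2$, and Theorem~\ref{thm:main} extends it to $\Gloc$.
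\end{proof}

\section{Proofs of Propositions~\ref{prop:one} and~\ref{prop:limits}}\label{sec:D}

In both examples, $w_i=2Z_i$, $w_i^2=4$ and $\E(Y_i\mid D_i)=0$. The normalization makes $\mu_G(1)=\mu_G(0)$. Hence
\begin{equation}\label{eq:examples}
\sigma_\star^2(G)=\frac4n\Var\Big\{\sum_iZ_iY_i-\sum_iZ_i(G_i+c)\Big\},
\end{equation}
where $c=0$ for $\star=\HT$ and $c=\mu_G(1)$ for $\star=\haj$. Adding a constant changes neither the number of rounds nor the depth, so we may take $c=0$ in the lower bounds. If $Y$ is itself a local mapping, then $G=Y$ has $\phi_0(G_i)=Y_i$ and $\sigma_\star^2(G)=0$.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
In a $4$-ball, the complete rows are exactly the triangles. An automorphism of the rooted ball can exchange two columns, reflect the rows, or do both. An exchange changes the sign of both determinants, and a reflection interchanges them. Hence $Y$ is local, if we define it as zero on balls of any other shape.

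Each determinant has second moment $6$, so $\E\Pi_h^2=36$. For $h\ne h'$, some row enters $\Pi_h$ but not $\Pi_{h'}$, so $\E\Pi_h\Pi_{h'}=0$. Since $\sum_iZ_iY_i=3\sum_h\Pi_h$ and $n=3N$, we get $\sigma_\star^2(0)=432$.

Let $G\in\G_1$ and fix a unit $i$. Let $c'$ and $c''$ be the two columns that do not contain $i$. By symmetry, row $i$ of $\bs O^k$ gives equal weight to $(h,c')$ and $(h,c'')$ for every $h$ and $k$. Thus $Z_iG_i$ is unchanged when the treatments in these two columns are exchanged in any set of rows. Exchanging them in rows $h+1,h+2,h+3$ preserves the design and changes the sign of $\Pi_h$. Therefore $\Cov(\Pi_h,Z_iG_i)=0$ for all $h$ and $i$, and \eqref{eq:examples} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The $1$-ball of a hub shows the two triangles and the hexagon, so $Y$ is local. The $J_h$ are independent, with mean zero and variance $2^{-11}$. Since $n=13N$, \eqref{eq:examples} gives the value of $\sigma_\star^2(0)$.

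(i) Let $\bs d$ be an assignment with $J_h=1$, and obtain $\bs d'$ by flipping the twelve rim treatments of group $h$. We claim that every $G\in\GMP$ has two properties. Off this rim, it takes the same values under $\bs d$ and $\bs d'$. On this rim, its value depends only on the unit's own treatment, through the same function under both assignments.

Both properties hold for $\G_0$ and are preserved by pointwise maps. They are also preserved by $\bs O$, because every rim unit has two rim neighbors with its own treatment, and the hub has six rim neighbors of each kind. This proves the claim. Thus $\sum_iZ_iG_i$ is the same under $\bs d$ and $\bs d'$, while $J_h$ changes sign. The two are uncorrelated, and \eqref{eq:examples} gives (i).

(ii) Let $\tilde J_h$ be $J_h$ times the indicator that all units in the $2m$ groups on either side of $h$ are untreated. Let $G$ have depth at most $m$, and take $\bs d,\bs d'$ as above with $\tilde J_h(\bs d)=1$. Units more than $m$ groups away from $h$ have the same value of $Z_iG_i$ under both assignments. The other units see only groups within $2m$ of $h$. To compute their values, we may therefore set all treatments outside group $h$ to zero.

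Now give each rim unit, in any group, the treatment of its copy in group $h$ as its type. The induction in (i) shows that each hub has the same value under both assignments. It also shows that the value at a rim unit depends only on its group and type, through the same function under both. Each group has six rim units of each type. Hence $\Cov(\tilde J_h,\sum_iZ_iG_i)=0$.

For $h\ne h'$ we have $\E J_h\tilde J_{h'}=\E\tilde J_h\tilde J_{h'}=0$. Indeed, the products vanish if the groups are within $2m$ of each other, and otherwise $J_h$ is independent of the remaining factors. Also $\E J_h\tilde J_h=\E\tilde J_h^2=2^{-11-52m}$. By Cauchy--Schwarz,
\[
\Var\Big(\sum_hJ_h-\sum_iZ_iG_i\Big)\ge\frac{\Cov(\sum_hJ_h,\sum_h\tilde J_h)^2}{\Var(\sum_h\tilde J_h)}=N2^{-11-52m},
\]
which is the lower bound.

For the upper bound, let $\bs a\ne\bs0$ be supported in a $3$-ball. Each application of $\bs O^\top$ advances the last group that meets the support by exactly one, until the support wraps around the cycle. Hence $\kappa_i\ge m$ for all $i$ when $N$ is large. For $m\ge4$, apply Theorem~\ref{thm:finite}(i) to $G=Y$, with $r=2$ and with $m-3$ in place of $m$. For $m<4$, take $G=0$.
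\end{proof}

\end{document}
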